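# Post-Processing One Linear Score Matches Every Efficient Narrow-Network Learner under Non-Convex Non-Smooth Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classification is commonly posed as loss minimization under non-convex, non-smooth constraints, and gradient methods for it promise at most a stationary point. We determine which global guarantees can be met in polynomial time. A guarantee has the following form: if some linear model has loss and disparities below given levels, return a predictor whose group-wise confusion table lies in a given set. We prove a dichotomy that covers the logistic and hinge losses, bounded surrogates, and exact indicator constraints. Either one linear program, followed by randomized post-processing of a single linear score, meets the guarantee, or no polynomial-time learner meets it with a predictor that reads boundedly many linear forms of the features, unless NP = RP. Such predictors include neural networks of any depth with a narrow first layer, and the bound extends to their mixtures. Under the randomized Exponential Time Hypothesis, the first layer may have width $d^{o(1/\log\log d)}$. We derive sharp thresholds for demographic parity and equalized odds.

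## 1 Introduction

Classifiers used in lending, hiring and criminal justice are often required to make decisions, or errors, at similar rates across groups. These rates are discontinuous in the model parameters, so training usually replaces them by surrogates. Convex surrogates can be satisfied by unfair models (Lohaus et al., 2020). Sigmoid-shaped surrogates are more faithful (Bendekgey & Sudderth, 2021), but they make training non-convex.

Our starting point is the paper *A Modified Proximal-Perturbed Lagrangian for Non-Convex Non-Smooth Representatives of Fairness Constraints*, cited below as [PLADA] after its algorithm. It seeks stationary points of the non-convex problem. Stationarity does not answer the question that motivates the training problem: **if an accurate and fair model exists, how accurate and how fair a predictor can an efficient algorithm be sure to find?** We answer this question exactly when the benchmark is a linear model and the learner may return any mixture of networks with a narrow first layer.

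### 1.1 Related Work

Pre-processing methods change the features, for example by a linear projection (Samadi et al., 2018). Post-processing methods change the decisions derived from a score (Hardt et al., 2016). In-processing methods impose constraints during training. They either aim at stationarity ([PLADA]; Huang & Lin, 2023; Grimmer & Jia, 2023; Moon et al., 2024), or assume a global optimization oracle and return a mixture of models (Agarwal et al., 2018; Cotter et al., 2019). Cruz & Hardt (2024) found experimentally that post-processing matches the other methods. Hu et al. (2023) give sufficient conditions for post-processing to solve constrained problems.

The closest negative result is due to Woodworth et al. (2017). They show that post-processing can be statistically suboptimal. Assuming that random XOR formulas are hard to refute, they also show that no efficient learner attains excess hinge loss and equalized-odds violation both below $1/8$. Their theorem allows arbitrary outputs, but treats one gap for one criterion and has no matching algorithm. Ours restricts the output, uses a worst-case assumption, and decides every gap. Without fairness constraints, Guruswami & Raghavendra (2009) proved hardness of agnostically learning halfspaces. Khot & Saket (2011) proved hardness of learning intersections of two halfspaces by functions of boundedly many halfspaces.

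Convexifying one example at a time is a known idea (Udell & Boyd, 2016). Deza et al. (2024) developed it for fair regression, and our linear program is of the same kind. Our contribution is to prove that it is optimal. The plan of turning each gap of a relaxation into a hardness result, and rounding through a constant-size instance, comes from constraint satisfaction (Raghavendra, 2008; Raghavendra & Steurer, 2009).

Our reduction borrows threshold rounding from Trevisan (2012), tensor amplification of norm gaps from Bhaskara & Vijayaraghavan (2011), and heavy-tailed $\ell_1$ embeddings from Sohler & Woodruff (2011) and Woodruff & Zhang (2013). Its intermediate problem is a form of zonotope containment, whose approximability is studied by Kulmburg et al. (2024).

### 1.2 Our Contributions

- We characterize the efficiently attainable guarantees by a condition on one-dimensional distributions. A single algorithm attains all of them (Theorem 1). The target may be any closed set of confusion tables, convex or not.
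- We show that every one-dimensional obstruction can be hidden in a high-dimensional instance. On that instance, finding a useful first layer is already hard, however powerful the later layers are (Theorem 2).
- For the logistic model of [PLADA], hardness begins exactly when the fairness penalty exceeds the minority fraction. For equalized odds with balanced labels, we compute the best attainable error and show that classical post-processing attains it (Section 5).

## 2 Preliminaries

### 2.1 Fair Classification

An example is a pair $(x,t)$ with features $x\in\mathbb R^d$ and *type* $t=(s,y)$, where $s$ is the group and $y\in\{0,1\}$ is the label. The finite set $\mathcal T$ of types and their rational frequencies are fixed. An *input distribution* has these frequencies and satisfies $\mathbb E\|x\|^2\le D^2$ for a given integer $D\ge1$.

A linear model $\theta\in\Theta:=[-D,D]^d$ has performance
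$$\Phi(\theta)=\mathbb E\,\phi_t(\theta^\top x)\in\mathbb R^{p+1}.$$
Coordinate $0$, with unit vector $e_0$, is the loss. The other coordinates are constraints. For example, demographic parity with surrogate $\sigma$ uses the two coordinates
$$\pm\big(\mathbb E[\sigma(\theta^\top x)\mid s=a]-\mathbb E[\sigma(\theta^\top x)\mid s=b]\big).$$
Equalized odds also conditions on $y$. Vector inequalities, strict or not, hold in every coordinate.

**Assumption 1.** For each $t$ there is a function $\rho_t(z)=\max\{a_t^+z,-a_t^-z\}$, with rational $a_t^\pm\ge0$, such that $\phi_t^\circ:=\phi_t-\rho_te_0$ is Lipschitz on $(-\infty,0]$ and on $(0,\infty)$ and has finite limits at $\pm\infty$.

We make this assumption throughout. It allows logistic, hinge and many non-convex losses. It allows sigmoid and ramp surrogates, and the indicator $\mathbb I\{z>0\}$ itself.

### 2.2 Guarantees and Efficient Learners

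Fix a function $u(t)$ describing what a predictor may see besides $x$. We take $u(t)=s$ for *aware* predictors and a constant $u$ for *blind* ones.

**Definition 1 (Narrow predictor).** A predictor is *$k$-narrow* if it is a finite mixture of rules $h(Wx,u(t))$. Each $W\in\mathbb Q^{k\times d}$ is written out explicitly, and each $h$ is an arbitrary measurable, possibly randomized, map.

The map $h$ need not even be computable. The definition includes linear models, networks with $k$ first-layer units, any classifier applied after a $k$-dimensional projection, and all post-processings and mixtures of these.

An *efficient learner* is a randomized algorithm that runs in time polynomial in $d$ and $D$. It draws independent examples and reads as many leading bits of them as it wishes. For a finite set of decisions, the *table* of a predictor is the joint law of the type and the decision on a fresh example. We compare laws in total variation.

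**Definition 2 (Guarantee).** A guarantee is a pair $(c,\mathcal S)$, where $c\in\mathbb R^{p+1}$ and $\mathcal S$ is a nonempty closed set of tables. A learner *meets it with slack $\varepsilon$* if, whenever some $\theta\in\Theta$ has $\Phi(\theta)\le c-\varepsilon\mathbf 1$, it returns with probability at least $2/3$ a predictor whose table is within $\varepsilon$ of $\mathcal S$.

## 3 Score-Perturbed Framework

### 3.1 A Mean-Preserving Perturbation

[PLADA] perturbs the constraint values and then requires the perturbation to vanish. We perturb each score and require only its conditional mean to vanish.

**Definition 3 (Witness).** A witness is a finitely supported random triple $(M,t,Z)\in\mathbb R\times\mathcal T\times(\mathbb R\setminus\{0\})$, with the prescribed type frequencies, such that
$$\mathbb E[Z\mid M,t]=M.$$
Its *value* is $\mathbb E\,\phi_t(Z)$. A *post-processing* of the witness draws a prediction from a kernel $g(\cdot\mid M,u(t))$.

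Think of $Z$ as the benchmark's score and of $M$ as the part that a learner can find. The perturbation $Z-M$ may depend on both group and label. Excluding $Z=0$ only avoids the jump of the indicator.

**Definition 4 (Admissibility).** A guarantee $(c,\mathcal S)$ is *admissible* if every witness of value $<c$ has a post-processing whose table lies in $\mathcal S$.

This condition involves neither the dimension nor computation.

### 3.2 Description of Algorithm

For a small rational $\gamma>0$, let $\mathcal G=\{\pm\gamma/2,\pm3\gamma/2,\dots,\pm R\}$, where $R$ is the first odd multiple of $\gamma/2$ above $1/\gamma$. Let $[z]$ be the projection of $z$ onto $[-R,R]$.

---

**Algorithm 1: Relax and post-process**

1. Draw $N=Cd^2D^4$ examples $(x_i,t_i)$.
2. By linear programming, find $\theta\in\Theta$ and distributions $q_i$ on $\mathcal G$, with means $\bar z_i$, such that
$$\frac1N\sum_{i=1}^N\Big(\sum_{z\in\mathcal G}q_i(z)\phi_{t_i}(z)+\rho_{t_i}(\theta^\top x_i-\bar z_i)e_0\Big)\le c-\frac\varepsilon2\mathbf 1.\tag{1}$$
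3. Let $M(x)$ be the unbiased random rounding of $[\theta^\top x]$ to its neighbors in $\mathcal G$. Compute the empirical law $\widehat P_\theta$ of $(M,t)$, averaged over the rounding.
4. Choose a kernel $g$ that minimizes, up to $\varepsilon/4$, the distance from its table under $\widehat P_\theta$ to $\mathcal S$.
5. Return the predictor $g(\cdot\mid M(x),u(t))$.

---

The constants $\gamma$ and $C$ do not depend on $d$ or $D$. Step 4 is a constant-size search over fixed finite nets of kernels and of $\mathcal S$. If (1) is infeasible, the algorithm returns a constant predictor.

## 4 Optimality Guarantees

### 4.1 Main Results

**Theorem 1 (Dichotomy).** *Let $(c,\mathcal S)$ be any guarantee.*

*(a) If it is admissible, then for every $\varepsilon>0$ Algorithm 1 is an efficient learner with $1$-narrow outputs that meets it with slack $\varepsilon$.*

*(b) If it is not admissible, there is $\varepsilon>0$ such that, for every constant $k$, no efficient learner with $k$-narrow outputs meets it with slack $\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized Exponential Time Hypothesis, the same holds for $k=d^{o(1/\log\log d)}$.*

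Thus, for narrow outputs, non-convex training, depth and randomization over models cannot improve any of these worst-case guarantees beyond Algorithm 1. Part (b) follows from a stronger statement, in which predictions may also be real-valued.

**Theorem 2 (Every witness is a hard instance).** *Fix a witness of value $\bar\Phi$, a number $\varepsilon>0$ and an integer $k\ge1$. Suppose $\mathrm{NP}\ne\mathrm{RP}$. For every efficient learner with $k$-narrow outputs, there is an input distribution on which:*

*(i) some $\theta\in\Theta$ has $\Phi(\theta)\le\bar\Phi+\varepsilon\mathbf 1$;*

*(ii) with probability greater than $1/3$, the learner returns a predictor for which the joint law of type and prediction is within $\varepsilon$ of that of a post-processing of the witness.*

*Under the randomized Exponential Time Hypothesis, the same holds for $k=d^{o(1/\log\log d)}$.*

The proofs are in Appendix C. The reduction publishes $M$ as a feature and encodes $Z-M$ in further coordinates. A linear form built from a large cut of a graph can read them. We then add noise that is negligible along this form. The same noise drowns the encoding on every low-dimensional subspace that does not certify the existence of a large cut.

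## 5 Applications

We now evaluate the criterion for the constraints considered in [PLADA]. Throughout, $\pi$ is the frequency of the smallest group.

### 5.1 Demographic Parity Constraint

Take two groups with $\Pr(s=a)=\pi\le1/2$. Let $\sigma$ be the sigmoid and $\ell(z,y)=\ln(1+e^z)-yz$. For a blind, possibly randomized, score $f$, put
$$\Delta(f)=\mathbb E[\sigma(f)\mid a]-\mathbb E[\sigma(f)\mid b],\qquad J_\lambda(f)=\mathbb E\,\ell(f,y)+\lambda|\Delta(f)|.$$

**Corollary 1.** *For $0\le\lambda\le\pi$, the function $J_\lambda(\theta^\top x)$ is convex in $\theta$. For $\lambda>\pi$, there are label frequencies and $\varepsilon>0$ for which the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, for every constant $k$, no efficient learner always finds, with probability $2/3$, a $k$-narrow $f$ with $J_\lambda(f)\le\min_{\theta\in\Theta}J_\lambda(\theta^\top x)+\varepsilon$.*

Taskesen et al. (2020) prove a similar small-penalty tractability statement for a log-probability surrogate.

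*Proof.* The second derivative of $\ell(z,y)+w\sigma(z)$ is $\sigma'(z)(1+w(1-2\sigma(z)))$, which is nonnegative for $|w|\le1$. For $\lambda\le\pi$, both functions $\mathbb E\ell\pm\lambda\Delta$ are therefore convex, and so is their maximum.

For $\lambda>\pi$, choose a rational $w\in(1,2)$ with $\lambda_0:=\pi w\le\lambda$. Put
$$w'=\frac{\lambda_0}{1-\pi}\le w,\qquad r=\min\{1,1/w'\},\qquad d_0=\frac1w+r-1>0,\qquad z_0=\sigma^{-1}(1/w)>0.$$
Let $\beta\in(0,1)$ solve $\beta(1-1/w)=(1-\beta)d_0$. For large $n$, define a witness with two parts, chosen independently of the group.

- With probability $\beta$, set $y=1$ and $M=n$. In group $b$, $Z=n$. In group $a$, $Z=z_0$ with probability $1-1/n$, and $Z=z_0+n(n-z_0)$ otherwise.
- With probability $1-\beta$, group $a$ has $y=1$ and $M=Z=z_0$. Group $b$ has $y=0$ and $M=Z=\max\{-n,\sigma^{-1}(1-r)\}$.

Let $L^*=\pi\ln w-(1-\pi)\ln r+\lambda_0d_0$. As $n\to\infty$, we have $\Delta(Z)\to0$ and
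$$J_\lambda(Z)\to(1-\beta)L^*-\beta\pi(w-1-\ln w)<(1-\beta)L^*.$$

Consider the bounded functional $J'=\mathbb E\min\{\ell,2\}+\lambda_0\Delta\le J_\lambda$ at any post-processing. The first part contributes at least $0$, because both groups have the same $M$. On the second part write $p=\sigma(f)$ in group $a$ and $p'=1-\sigma(f)$ in group $b$. The contribution per unit mass is the expectation of
$$\pi\big(\min\{-\ln p,2\}+wp\big)+(1-\pi)\big(\min\{-\ln p',2\}+w'p'\big)-\lambda_0.$$
Its minimum is $L^*$, at $p=1/w$ and $p'=r$. Hence $J'\ge(1-\beta)L^*$. Since $J'$ is Lipschitz in total variation, Theorem 2 with large $n$ and small $\varepsilon$ completes the proof. ∎

### 5.2 Equalized Odds Constraints

Suppose that predictors are aware and that labels are balanced in every group. Let the loss be $\ell(\tilde yz)$, where $\tilde y=2y-1$ and $\ell$ is the hinge or logistic margin loss. Let $c$ bound the loss by $c_0>0$, and bound the error and all equalized-odds gaps of the decision $\mathbb I\{z>0\}$ by any $\eta>0$. Let $\mathcal S_e$ consist of the binary tables with exactly equalized odds and error at most $e\ge0$.

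**Corollary 2.** *The guarantee $(c,\mathcal S_e)$ is admissible if and only if*
$$e\ge\min\Big\{\frac12,\ \frac{c_0}{2\pi\,\ell(0)}\Big\}.$$

*Proof.* Suppose the inequality holds. If $e\ge1/2$, a constant decision suffices. Otherwise take a witness of value $<c$. Jensen's inequality gives $\mathbb E\ell(\tilde yM)\le c_0$. Predict $1$ with probability $\ell(-M)/(\ell(M)+\ell(-M))$. The denominator is at least $2\ell(0)$, so the error is at most $c_0/(2\ell(0))$.

Let $r_y$ be the largest group error rate on label $y$. Then $(r_0+r_1)/2\le c_0/(2\pi\ell(0))\le e<1/2$. By mixing with the two constant decisions, every group can raise its pair of error rates to exactly $(r_0,r_1)$. The resulting table is in $\mathcal S_e$.

If the inequality fails, choose $\beta$ with $2e<\beta<\min\{1,c_0/(\pi\ell(0))\}$. Give a fraction $\beta$ of the smallest group, chosen independently of the label, the score $M=0$. For these examples let $Z=\tilde y\zeta$ with probability $1-\zeta$, and $Z=-\tilde y(1-\zeta)$ otherwise. All other examples have $M=Z=\tilde y/\zeta$.

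As $\zeta\downarrow0$, the loss tends to $\beta\pi\ell(0)<c_0$, and the error and gaps tend to $0$. Under any post-processing, the two error rates of the smallest group sum to at least $\beta$. Equalized odds then forces error at least $\beta/2>e$. ∎

The positive direction used only the loss bound. In this setting, unconstrained training followed by the correction of Hardt et al. (2016) is therefore worst-case optimal among efficient learners with narrow outputs, unless NP = RP. This holds even when the benchmark is almost perfectly accurate and fair.

### 5.3 Extension to Intersectional Groups and Network Benchmarks

Any fixed family of overlapping groups is covered by letting $s$ record all memberships. The benchmark may also be a fixed bounded network applied to $\theta^\top x$, such as a difference of two ReLUs. Then every coordinate of $\phi$ is bounded, and only trivial guarantees survive.

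**Corollary 3.** *Suppose that all $\rho_t$ vanish and that some witness has value $<c$. Then $(c,\mathcal S)$ is admissible if and only if $\mathcal S$ contains the table of a predictor that ignores $x$.*

*Proof.* Such a predictor is a post-processing of every witness. Conversely, replace $M$ by $0$ in a witness of value $<c$ and apply Lemma 3 below. The new witness has value $<c$, and its post-processings depend only on $u(t)$. ∎

## 6 Conclusions

For linear benchmarks and narrow predictors, mean-preserving perturbations of a scalar score determine which fairness guarantees are efficiently attainable. One linear program and a post-processing step attain them all. The result is worst-case, so it does not exclude gains from non-convex training on particular data. It also does not cover unbounded constraint surrogates or networks whose first layer is comparable in width to the input. Whether the same characterization holds for unrestricted predictors under a cryptographic assumption remains open.

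## A Notation and Basic Definitions

We write $\mathbf e_i$ for the coordinate vectors of a feature space. The randomized Exponential Time Hypothesis says, in particular, that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$. We use four standard facts.

**(F1)** (Arora et al., 1998; Papadimitriou & Yannakakis, 1991.) There are rationals $0<\alpha<\alpha'<1$ and a polynomial-time map from 3-CNF formulas to multigraphs with the following property. If the formula is satisfiable, some cut leaves at most an $\alpha$ fraction of the edges uncut. Otherwise every cut leaves at least an $\alpha'$ fraction uncut.

**(F2)** (Awerbuch & Kleinberg, 2008.) Let $K$ be a compact set spanning $\mathbb R^k$. With polynomially many linear optimizations over $K$, one can find a basis in $K$ in which all points of $K$ have coefficients in $[-2,2]$.

**(F3)** (Vapnik & Chervonenkis, 1971.) With probability at least $0.9$ over $N$ examples, all events $\{t=t_0,\ \theta^\top x>a\}$ have empirical frequency within $O(\sqrt{d\log N/N})$ of their probability.

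**(F4)** For $\Sigma\succ0$, the distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $\sup_{a\ne0}|a^\top\mu|/\sqrt{a^\top\Sigma a}$.

## B Proofs of Key Properties

**Lemma 3 (Repairing the mean).** *Let $(M,t,Z)$ satisfy all the requirements of a witness except the mean condition. Put $\delta=M-\mathbb E[Z\mid M,t]$. If $\mathbb E[\phi_t(Z)+\rho_t(\delta)e_0]<c$, then some witness with the same law of $(M,t)$ has value $<c$.*

*Proof.* Independently of the triple, let $Z'=Z+\delta/\eta$ with probability $\eta$, and let $Z'=Z$ otherwise. Then $\mathbb E[Z'\mid M,t]=M$, and $Z'\ne0$ for small $\eta$. Since $\phi^\circ_t$ is bounded and $\eta\rho_t(Z+\delta/\eta)=\rho_t(\eta Z+\delta)$, the value tends to $\mathbb E[\phi_t(Z)+\rho_t(\delta)e_0]$ as $\eta\downarrow0$. ∎

**Lemma 4 (Hidden signs).** *There is a rational $q\in(0,1)$ with the following property. From a 3-CNF formula of size $n$ and integers $r,h\ge1$, one can construct in time $n^{O(rh)}$ a finite probability space $(\Omega,\nu)$, with $|\Omega|\ge2^r$, and the law of a random rational vector $b$ in*
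$$H=\bigoplus_{\emptyset\ne I\subseteq\{1,\dots,h\}}\mathbb R^{\Omega^I}.$$
*We have $\|b\|_1\le3^{rh}$, and each value of $b$ has probability at least $1/J$ for an integer $J=n^{O(rh)}$. Define*
$$\|w\|_b=\mathbb E|\langle b,w\rangle|,\qquad\|w\|_\nu=\mathbb E|w(I,\omega_I)|,$$
*where $I$ is uniform and $\omega_I\sim\nu^{I}$. Then $\|\cdot\|_b$ is a norm, and:*

*(a) if the formula is satisfiable, there is $v:\Omega\to\{\pm1\}$ such that $w^*(I,\omega_I)=\prod_{l\in I}v(\omega_l)$ satisfies $\|w^*\|_b\le q^r$;*

*(b) otherwise $\|w\|_\nu\le q^r\|w\|_b$ for every $w\in H$.*

*Proof.* Take the multigraph from (F1) and delete its isolated vertices. Let $V$ be its vertex set and $\nu_0$ the distribution proportional to degree.

Define a random vector $b_0\in\mathbb R^V$. With probability $1/3$ it is $\frac32(\mathbf e_i+\mathbf e_j)$ for a uniform edge $ij$. Otherwise it is $\frac32(\mathbf e_i\pm\mathbf e_j)$, with a uniform sign and independent $i,j\sim\nu_0$. Then
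$$\mathbb E|\langle b_0,v\rangle|=\tfrac12\mathbb E_{ij\text{ edge}}|v_i+v_j|+\mathbb E_{i,j\sim\nu_0}\max\{|v_i|,|v_j|\}.\tag{2}$$
For a sign vector, this is one plus the fraction of uncut edges. In the satisfiable case it is therefore at most $1+\alpha$ for some sign vector $v_0$.

In the unsatisfiable case we claim that
$$\mathbb E|\langle b_0,v\rangle|\ge(1+\alpha')\,\mathbb E_{\nu_0}|v|\qquad\text{for all }v\in\mathbb R^V.\tag{3}$$
First let $v\in\{0,\pm1\}^V$ have support of measure $\mu$. Replacing its zeros by ones changes the first term of (2) by at most $1-\mu$. That term is thus at least $\max\{0,\alpha'-1+\mu\}\ge\mu(\alpha'-1+\mu)$. The second term equals $\mu(2-\mu)$. Their sum is at least $\mu(1+\alpha')$.

For general $v$, write $v_i=\int_0^\infty T_a(v_i)\,da$, where $T_a(z)=\operatorname{sign}(z)\mathbb I\{|z|>a\}$. Each $T_a$ is odd and nondecreasing. Hence $T_a(v_i)\pm T_a(v_j)$ does not change sign as $a$ varies, and
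$$|v_i\pm v_j|=\int_0^\infty|T_a(v_i)\pm T_a(v_j)|\,da.$$
Integrating the ternary case proves (3).

Put $\beta=1+(\alpha+\alpha')/2$, $b_1=b_0/\beta$ and $q=\max\{(1+\alpha)/\beta,\ \beta/(1+\alpha')\}<1$. Let $b^{(m)}$ be the tensor product of $m$ independent copies of $b_1$. In the satisfiable case, independence gives $\mathbb E|\langle b^{(m)},v_0^{\otimes m}\rangle|\le q^m$.

In the other case, condition on all factors but one and apply (3) to that factor. This replaces it by $\mathbf e_i$ with $i\sim\nu_0$ and gains a factor $q^{-1}$. Doing so for each factor in turn gives
$$\mathbb E|\langle b^{(m)},w\rangle|\ge q^{-m}\,\mathbb E_{\nu_0^m}|w|.$$
For every formula, the second term of (2) gives the same inequality with $\beta^{-m}$ in place of $q^{-m}$. So the left side is always a norm.

Finally take $\Omega=V^r$, $\nu=\nu_0^r$ and $v=v_0^{\otimes r}$. Let $b$ be a copy of $b^{(r|I|)}$ placed in a uniformly chosen block $I$. The size bounds hold because $\|b_1\|_1\le3$ and each value of $b_1$ has probability $n^{-O(1)}$. ∎

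**Lemma 5 (Harmonic weights control a subspace).** *Let $k\ge1$ and $0<\delta<1/2$, and put $\kappa=\lceil C_0(k/\delta)^2\rceil$ for a sufficiently large absolute constant $C_0$. Let $b_1,\dots,b_{\kappa J}$ be independent copies of the vector $b$ of Lemma 4, and define*
$$Q(w)=\Big(\sum_{j=1}^{\kappa J}\frac{\langle b_j,w\rangle^2}{j^2}\Big)^{1/2}.$$
*Fix at most $k$ vectors $w_l$ with $\|w_l\|_b\le1$, and write $w_a=\sum_la_lw_l$. Suppose that $\|w_a\|_b\ge\|a\|_\infty/2$ for all $a$. Then, with probability at least $1-\delta$,*
$$Q(w_a)\ge\frac{\|a\|_\infty}{2\kappa}\qquad\text{for all }a.\tag{4}$$

*Proof.* Fix $w$, and put $Y=|\langle b,w\rangle|$ and $\mu=\mathbb EY$.

Suppose first that $\mu\ge1/2$, and let $y=2\mu/\kappa\ge1/\kappa$. Since $Y\le J\mu$, we have $\Pr(Y>jy)=0$ for $j>\kappa J$. Also $\sum_{j\ge1}\Pr(Y>jy)\ge\mu/y-1$. Therefore
$$\Pr\big(Q(w)\le1/\kappa\big)\le\prod_{j\le\kappa J}\Pr(Y\le jy)\le e^{1-\kappa/2}.\tag{5}$$

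Suppose next that $\mu\le1$. Truncation and Markov's inequality give, for $A>0$,
$$\Pr\big(Q(w)>A\big)\le\sum_j\Pr(Y>jA)+\frac1{A^2}\sum_j\frac{\mathbb E[Y^2;\,Y\le jA]}{j^2}\le\frac3A.\tag{6}$$
Here we used $\sum_{j\ge z}j^{-2}\le2/z$ for $z>0$.

Set $A=6k/\delta$ and $G=\lceil2\kappa kA\rceil$. By (6), all $Q(w_l)$ are at most $A$, except with probability $\delta/2$. At most $(2G+1)^k$ vectors $a$ have $\|a\|_\infty=1$ and coordinates in $\mathbb Z/G$. By (5), all of them satisfy $Q(w_a)>1/\kappa$, except with probability $(2G+1)^ke^{1-\kappa/2}$. This is at most $\delta/2$ when $C_0$ is large.

Every $a$ with $\|a\|_\infty=1$ is within $1/G$, coordinatewise, of one of these vectors. Since $Q$ is a seminorm, $Q(w_a)\ge1/\kappa-kA/G\ge1/(2\kappa)$. Homogeneity gives (4). ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

**Part (a).** Let $L$ be a Lipschitz constant of all the $\rho_t$. We choose $\gamma$ small first, and then $C$ large.

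*The linear program is feasible.* Let $\Phi(\theta^*)\le c-\varepsilon\mathbf 1$. Each coordinate of $\phi_t(\theta^{*\top}x)$ has variance $O(dD^4)$. By Chebyshev's inequality, with probability at least $0.9$ the empirical performance of $\theta^*$ is at most $c-\frac34\varepsilon\mathbf 1$.

For $z\in\mathbb R$, choose $\zeta(z)\in\mathcal G$ within $\gamma$ of $[z]$, positive exactly when $z>0$. By Assumption 1, $\phi_t^\circ(\zeta(z))-\phi_t^\circ(z)\to0$ uniformly in $z$ as $\gamma\to0$. The numbers $[z]$ and $z-[z]$ never have opposite signs, and $\rho_t$ is linear on each half-line. Hence
$$\rho_t(\zeta(z))+\rho_t(z-\zeta(z))\le\rho_t(z)+2L\gamma.$$
For small $\gamma$, the vector $\theta^*$ and the point masses $q_i$ at $\zeta(\theta^{*\top}x_i)$ thus satisfy (1) with room to spare.

*Every solution yields a witness.* Let $\theta,(q_i)$ solve (1). Draw $i$ uniformly and set $t=t_i$. Given $i$, draw $M=M(x_i)$ and $Z\sim q_i$ independently. Since $\bar z_i\in[-R,R]$,
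$$\rho_t(M-\bar z_i)\le\rho_t([\theta^\top x_i]-\bar z_i)+L\gamma\le\rho_t(\theta^\top x_i-\bar z_i)+L\gamma.$$
Let $q_{m,t}$ be the law of $Z$ given $M=m$ and the type $t$. On cells of probability zero, let it be the point mass at $m$. Write $\bar z_{m,t}$ for its mean, and put
$$V(m,t)=\sum_zq_{m,t}(z)\phi_t(z)+\rho_t(m-\bar z_{m,t})e_0.$$
By (1) and the convexity of $\rho_t$, we have $\mathbb E_{\widehat P_\theta}V\le c-(\varepsilon/2-L\gamma)\mathbf 1$. We may assume $L\gamma\le\varepsilon/4$. The function $V$ is bounded by a constant depending only on $\gamma$ and $\phi$.

Let $P_\theta$ be the population law of $(M(x),t)$. The probability that $M(x)\ge m$ is a continuous nondecreasing function of $\theta^\top x$, so it is an average of halfspace indicators. By (F3), with probability at least $0.9$, the laws $\widehat P_\theta$ and $P_\theta$ are within any prescribed constant of each other for all $\theta$, once $C$ is large. We may therefore assume that their distance is at most $\varepsilon/4$ and that $\mathbb E_{P_\theta}V<c$. Lemma 3 now gives a witness of value $<c$ in which $(M,t)$ has law $P_\theta$.

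*Post-processing.* By admissibility, some kernel has its $P_\theta$-table in $\mathcal S$. The kernel chosen in Step 4 thus has its $\widehat P_\theta$-table within $\varepsilon/2$ of $\mathcal S$. Its true table is within $3\varepsilon/4$ of $\mathcal S$. The success probability is at least $0.8$.

The features enter the algorithm only through $\rho_t$ and the rounding probabilities, which are Lipschitz. Polynomially many bits of each feature, and fixed rational approximations of $\phi_t$ on $\mathcal G$, therefore suffice. The running time is polynomial.

**Part (b).** Take a witness of value $\bar\Phi<c$ with no post-processing table in $\mathcal S$. Its post-processing tables form a compact set. Choose $\varepsilon$ so that this set is more than $3\varepsilon$ from $\mathcal S$ and $\bar\Phi\le c-2\varepsilon\mathbf 1$. On the distribution supplied by Theorem 2, some model has performance at most $c-\varepsilon\mathbf 1$, yet the learner fails with probability greater than $1/3$. ∎

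### C.2 Proof of Theorem 2

We may assume $\varepsilon<1$. Call a predictor *informative* if its joint law with the type is more than $\varepsilon$ from that of every post-processing of the witness. Suppose a learner returns an informative $k$-narrow predictor with probability at least $2/3$ on every distribution satisfying (i). We use it to decide 3-SAT.

**Step 1: a rational witness.** We perturb the witness slightly. Move the values of $M$ to distinct rationals. Make the law of $(M,t)$ rational, keeping the type frequencies. Approximate each conditional law of $Z-M$ by one with rational atoms and dyadic probabilities, and subtract its mean.

The original values of $Z$ are nonzero, and $\phi_t$ is continuous at them. We can therefore keep $Z\ne0$, change each coordinate of the value by at most $\varepsilon/2$, and change the law of $(M,t)$ by at most $\varepsilon/4$ after relabeling $M$. For some constant $h$ we then have
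$$Z=M+\xi_{M,t}(\beta),\qquad\xi_{M,t}(\beta)=\sum_{I\ne\emptyset}\widehat\xi_{M,t}(I)\prod_{l\in I}\beta_l,$$
where $\beta$ is uniform on $\{\pm1\}^h$ and independent of $(M,t)$. The constant Fourier coefficient vanishes by the mean condition.

**Step 2: the distribution.** Given a formula, apply Lemma 4 with this $h$ and a parameter $r$ chosen in Step 6. Take $\kappa$ from Lemma 5 with $\delta=\varepsilon/4$. Draw the following independently:

- the pair $(M,t)$ from the witness;
- points $\omega_1,\dots,\omega_h\sim\nu$ and uniform signs $\chi_1,\dots,\chi_h$;
- copies $b_j$ of $b$ and standard Gaussians $g_j$, for $j\le\kappa J$.

Set
$$X=\sum_{I\ne\emptyset}\widehat\xi_{M,t}(I)\Big(\prod_{l\in I}\chi_l\Big)\mathbf e_{(I,\omega_I)},\qquad\Xi=\sum_{j=1}^{\kappa J}\frac{g_j}{j}\,b_j,\qquad x=(M,\ X+\Xi).$$
The dimension is $d=1+\dim H$, and we may take $D=O(3^{rh})$. With $C_\xi=2^h\max|\widehat\xi_{m,t}(I)|$, we have
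$$\mathbb E|\langle X,w\rangle|\le C_\xi\|w\|_\nu\qquad\text{for all }w\in H.\tag{7}$$

**Step 3: satisfiable formulas give (i).** Take $v$ and $w^*$ from Lemma 4(a), and let $\theta=(1,w^*)\in\Theta$. The signs $\beta_l=\chi_lv(\omega_l)$ are uniform, mutually independent and independent of $(M,t)$. Also $\langle X,w^*\rangle=\xi_{M,t}(\beta)$. Hence
$$\theta^\top x=Z+\langle\Xi,w^*\rangle.$$
The variable $Y=|\langle b,w^*\rangle|$ satisfies $\mathbb EY\le q^r$ and $Y\le3^{rh}$. Split $\Xi$ at $j_0=\lceil3^{rh}q^{-r}\rceil$. Bounding the first part in $L^1$ and the second in $L^2$ gives
$$\mathbb E|\langle\Xi,w^*\rangle|\le q^r(1+\ln j_0)+\sqrt{3^{rh}q^r/j_0}=O(rq^r).$$
At each of the finitely many nonzero values $z$ of $Z$, Assumption 1 gives $\|\phi_t(z+y)-\phi_t(z)\|=O(|y|)$ uniformly in $y\in\mathbb R$. So (i) holds when $r$ is large.

**Step 4: a one-sided test.** Run the learner on this distribution, stopping it at its time bound. The finitely many bits that it reads can be sampled efficiently with negligible statistical error.

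For each matrix $W$ in its output, delete the column that multiplies $M$. Let $U\subseteq H$ be the row space of the remaining matrix, so that $\dim U\le k$. Apply (F2) to the unit ball of $\|\cdot\|_b$ in $U$. Optimizing over this ball is a linear program, because $b$ has at most $J$ values. We obtain a basis $(w_l)$ of $U$ with
$$\|w_l\|_b\le1,\qquad\Big\|\sum_la_lw_l\Big\|_b\ge\|a\|_\infty/2\quad\text{for all }a.$$
Accept if some basis vector, for some $W$, has $\|w_l\|_\nu>q^r$. By Lemma 4(b), an unsatisfiable formula is never accepted.

**Step 5: a rejected output is not informative.** Suppose the test rejects. Fix one component $h(Wx,u(t))$ of the output, and draw a fresh example. By Lemma 5, its vectors $b_j$ satisfy (4), except with probability $\varepsilon/4$.

Condition on such $b_j$ and on $(M,t,X)$. The vector $(\langle\Xi,w_l\rangle)_l$ is a centered Gaussian whose covariance satisfies $a^\top\Sigma a=Q(w_a)^2$. Adding $X$ shifts it by $(\langle X,w_l\rangle)_l$. By (F4) and (4), this shift changes its law by at most $2\kappa\sum_l|\langle X,w_l\rangle|$.

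The vector $Wx$ is a function of $M$ and the numbers $\langle X+\Xi,w_l\rangle$. Put $x^\circ=(M,\Xi)$. Averaging, and using (7) together with $\|w_l\|_\nu\le q^r$, gives
$$d_{\mathrm{TV}}\big((t,Wx),\,(t,Wx^\circ)\big)\le\frac\varepsilon4+2\kappa kC_\xi q^r=\frac\varepsilon4+O(k^3q^r).\tag{8}$$
This bound is trivial if $U=\{0\}$.

The noise $\Xi$ is independent of $(M,t)$, so $h(Wx^\circ,u(t))$ is a post-processing of the perturbed witness. Mixtures of post-processings are post-processings. Including the error from Step 1, the whole output is within $\varepsilon/2+O(k^3q^r)$ of a post-processing of the original witness. It is therefore not informative when $k^3q^r$ is small.

**Step 6: parameters.** For constant $k$, take $r$ to be a large constant. The procedure runs in polynomial time and never accepts an unsatisfiable formula. By Steps 3 and 5, it accepts a satisfiable formula with probability at least $2/3-o(1)$. Thus $\mathrm{NP}=\mathrm{RP}$, a contradiction.

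For $k(d)=d^{o(1/\log\log d)}$, start from a formula with $n$ variables and $O(n^3)$ distinct clauses. Take $r=\lceil\sqrt n\rceil$ and carry out the construction for width $k_0=\lfloor q^{-r/4}\rfloor$, so that $k_0^3q^r\to0$. We have $2^r\le d\le2^{O(\sqrt n\log n)}$. Hence $\log k(d)=o(\sqrt n)$, and $k(d)\le k_0$ for large $n$. The procedure decides 3-SAT in randomized time $2^{O(\sqrt n\log n)}=2^{o(n)}$, contradicting the randomized Exponential Time Hypothesis. ∎
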